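# On the Impossibility Theorem of Robins and Wasserman: A Proof without Laplace's Method

Claude

*Autonomous unpublished manuscript*

Robins and Wasserman (1999) showed that a large observational study may leave the odds that X causes Y where they started, even when faithfulness is granted. Their setting is a linear normal model with k potential unmeasured confounders. All causal graphs are equally probable, and all but the empty graph induce the same prior on the law of (X, Y). For smooth priors, with the common prior positive at the truth, the posterior odds from n observations tend to 1 whenever $2^{-k}\sqrt n\to0$. Their proof rests on Laplace expansions of two integrated likelihoods.

We show that neither integral has to be approximated. One can be bounded by the other, using the inequality $\cosh\ge1$, concavity of the log likelihood, and the law of large numbers. Under the same hypotheses this gives almost sure convergence, with an error of at most a constant times $2^{-k}\sqrt n$. We also recover their bounds for unequal but comparable priors, and explain why the odds need not have a limit in that generality.

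## 1. Introduction

Spirtes, Glymour, and Scheines (1993) and Pearl and Verma (1991) proposed reading causal structure from independence relations. In the simplest case X precedes Y, and the only graph faithful to their independence has no arrow and no confounder. Robins and Wasserman (1999) replied that the evidence for this graph grows only like $\sqrt n$, which is too slow to overcome a prior probability of order $2^{-k}$ when k is large. Their theorem 1 makes this precise, and its whole difficulty lies in the bound of order $\sqrt n$.

That rate goes back to Jeffreys (1961). It is usually derived by expanding integrated likelihoods, as in Schwarz (1978), Haughton (1988), and Kass, Tierney, and Kadane (1990). The original proof, the only one of the theorem known to us, takes this route. So do Lungu et al. (2026), for a related normal model without latent variables. Hjort and Pollard (1993, section 4B) shorten calculations of this type when the log likelihood is concave. They still center at the maximum likelihood estimate, rescale, pass to a quadratic limit, and apply dominated convergence.

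Our proof needs none of these steps, and it does not distinguish whether X and Y are in fact independent. Its ingredients are known:

- The coordinates are of the kind used by Olsen (1978).
- Pairing a shift with its negative is the usual way to bound the Gaussian measure of a shifted ball from below; see Kuelbs, Li, and Linde (1994).
- Distant parameters are handled by a standard consistency argument. It joins the convexity device of Hjort and Pollard (1993, lemma 2) to a comparison in the manner of Schwartz (1965); see also Miller (2021, section 2).

What we add is the observation that these together replace the expansions. Every step is proved below.

## 2. The Causal Model

Let $U_1,\dots,U_k,\varepsilon_x,\varepsilon_y$ be independent standard normals, and let

$$X=\sum_j\alpha_jU_j+\mu_x+\sigma_x\varepsilon_x,\qquad Y=\sum_j\beta_jU_j+\theta X+\mu_y+\sigma_y\varepsilon_y,$$

with $\sigma_x,\sigma_y>0$. We observe n independent copies $(X_i,Y_i)$ of $(X,Y)$. A graph specifies which $U_j$ are confounders ($\alpha_j\beta_j\ne0$) and whether there is an arrow from X to Y ($\theta\ne0$). Two of the $2^{k+1}$ graphs have no confounders: $G_0$, which has the arrow, and the empty graph $G_0^*$, which does not.

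Under every graph, $(X,Y)$ is nondegenerate bivariate normal. We index these laws by standardizing X and the residual of Y on X. Thus each law corresponds to exactly one point $\nu=(a,b,u,v,t)$ of $\Omega=(0,\infty)^2\times\mathbb R^3$ such that $aX-u$ and $bY-v-tX$ are independent standard normals. Up to a constant factor, the likelihood is

$$L(\nu)=(ab)^n\exp\Big\{-\frac12\sum_{i=1}^n\big[(aX_i-u)^2+(bY_i-v-tX_i)^2\big]\Big\}.\tag{1}$$

Write $\nu=(\eta,t)$ with $\eta=(a,b,u,v)$. The laws allowed by $G_0^*$ are those with $t=0$. Let $\nu_0$ be the true value, which may come from any graph.

The prior is that of Robins and Wasserman. The graphs are equally probable, every graph except $G_0^*$ induces the same probability density $\pi(\nu)$, and $G_0^*$ has a probability density $\pi^*(\eta)$. Neither density depends on k or n. We need only the following regularity.

**Condition P.** There are constants $\kappa>0$ and $0<M<\infty$, and a neighborhood of $\nu_0$ in $\Omega$, such that $\pi(\nu)\ge\kappa$ at each of its points and $\pi^*(\eta)\le M$ at each of its points of the form $(\eta,0)$.

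*Remark:* Robins and Wasserman take the densities to be smooth, and their use of Laplace's formula requires $\pi(\nu_0)>0$. These assumptions imply condition P. The choice of coordinates is immaterial, since ours are related to the means and covariances by a smooth map with a smooth inverse. Section 6 shows that positivity cannot simply be omitted.

## 3. Analysis Using Laplace's Method

The likelihood depends on the parameters of a graph only through $\nu$. There are therefore just two integrated likelihoods,

$$m_0^*=\int L(\eta,0)\,\pi^*(\eta)\,d\eta\qquad\text{and}\qquad c_n=\int L(\nu)\,\pi(\nu)\,d\nu .$$

The first belongs to $G_0^*$ and the second to every other graph. Put $B^*=m_0^*/c_n$. Counting graphs without and with the arrow, the posterior odds that X does not cause Y are

$$B_n=\frac{(2^k-1)c_n+m_0^*}{2^kc_n}=1+2^{-k}(B^*-1).\tag{2}$$

This identity is due to Robins and Wasserman. They go on to expand $m_0^*$ and $c_n$ about two maximum likelihood estimates, and $\sqrt n$ emerges as the quotient of $n^{-4/2}$ and $n^{-5/2}$. We keep (2) and replace the rest.

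## 4. Analysis by Direct Comparison

Fix $\epsilon>0$ so small that $\epsilon^2E(X^2)<1$ and the closed ball of radius $2\epsilon$ about $\nu_0$ lies in the neighborhood of condition P. Let V be the closed ball of radius $\epsilon$ about $\nu_0$. Call $\eta$ *near* if $(\eta,0)\in V$, and *far* otherwise. There may be no near values. Below, "eventually" means almost surely for all large n.

**A near value is outweighed by its neighbors on the two sides of $t=0$.** Put $\delta=\epsilon/\sqrt n$. By the law of large numbers, eventually $\delta^2\sum X_i^2\le1$. Expanding the last square in (1), we then have, for every $\eta$ and $0\le t\le\delta$,

$$\frac{L(\eta,t)+L(\eta,-t)}{L(\eta,0)}=2\cosh\Big(t\sum X_i(bY_i-v)\Big)\,e^{-t^2\sum X_i^2/2}\ \ge\ 2e^{-1/2}>1 .$$

If $\eta$ is near, then $\pi(\eta,\pm t)\ge\kappa$ and $\pi^*(\eta)\le M$. Hence

$$c_n\ \ge\ \kappa\int_{\rm near}\int_0^\delta\big[L(\eta,t)+L(\eta,-t)\big]\,dt\,d\eta\ \ge\ \frac{\kappa\delta}{M}\int_{\rm near}L(\eta,0)\,\pi^*(\eta)\,d\eta .\tag{3}$$

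**A far value is outweighed by every point of a fixed ball.** By (1), the function $\ell_n=n^{-1}\log L$ is concave on $\Omega$. It equals $\log(ab)$ plus a quadratic polynomial in $\nu$ whose coefficients are sample moments. So almost surely it converges, uniformly on V, to its expectation $\ell$.

By Jensen's inequality, $\ell(\nu)<\ell(\nu_0)$ for $\nu\ne\nu_0$. Since $\ell$ is continuous and the sphere $\partial V$ is compact, we can fix a level h and a closed ball $W\subset V$ about $\nu_0$, of positive radius, with

$$\max_{\partial V}\ell<h<\min_W\ell .\tag{4}$$

Eventually (4) holds for $\ell_n$ as well. The convex set $\{\ell_n\ge h\}$ then contains W and misses $\partial V$, so it lies inside V. Thus $L\ge e^{nh}$ on W and $L<e^{nh}$ outside V. Writing $\pi(W)>0$ for the prior mass of W, we get

$$c_n\ \ge\ \pi(W)\,e^{nh}\ \ge\ \pi(W)\int_{\rm far}L(\eta,0)\,\pi^*(\eta)\,d\eta .\tag{5}$$

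The integrals on the right of (3) and (5) add up to $m_0^*$. Therefore, eventually,

$$B^*\le\frac{M}{\kappa\epsilon}\sqrt n+\frac1{\pi(W)} .\tag{6}$$

Put $C=M/(\kappa\epsilon)+1/\pi(W)$, which exceeds 1. Then $|B^*-1|\le C\sqrt n$, and substitution in (2) completes the proof of the following theorem.

**THEOREM 1.** *Take the model and prior of section 2, and let the true law, from whatever graph, satisfy condition P. Almost surely, for all large n and simultaneously for all k,*

$$|B_n-1|\le C\,2^{-k}\sqrt n .$$

*In particular, if $k=k_n$ and $k_n-(\log n)/(2\log2)\to\infty$, then $B_n\to1$ almost surely, and hence in probability.*

The last assertion is theorem 1 of Robins and Wasserman. The proof also shows where their threshold comes from. The hypothesis of independence is surrounded by a slab of dependent laws, of width about $n^{-1/2}$, which on average fit the data at least half as well. Near the truth, the other four parameters are held fixed in this comparison, so their number never enters.

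*Remark:* All that (6) requires of the data is that the five sample moments lie within a fixed distance of the moments of $\nu_0$. It therefore covers such samples even when their correlation is exactly zero. It also covers nonnormal i.i.d. data with a finite nonsingular covariance matrix, if $\nu_0$ is taken to be the normal law with the same first two moments.

*Remark:* The true normal law may vary with n in a compact set on which condition P holds. Finitely many of the neighborhoods just described, shrunk by half, cover that set. Chebyshev's inequality then gives the bound of theorem 1, with a single constant, with probability $1-O(1/n)$.

## 5. Robustness to the Model and the Priors

Robins and Wasserman also drop normality and the equality of the priors. In that setting they take the growth of $B^*$ as a hypothesis, so only algebra is needed.

Let the density f of $(X,Y)$ range over any family. Let graph G have prior probability $p_G>0$ and induce the prior $\Pi_G$ on f. These may depend on k, and so on n. Write $\gamma=\Pi_{G_0}$, and let $m_G=\int\prod_i f(X_i,Y_i)\,d\Pi_G(f)$. As before, $c_n=m_{G_0}$, assumed positive and finite, and $B^*=m_{G_0^*}/c_n$.

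**Assumption.** There are constants $0<\lambda\le\Lambda<\infty$, free of k and n, such that $\lambda\gamma\le\Pi_G\le\Lambda\gamma$ for every $G\ne G_0^*$.

This is their assumption (5). Let A be the event that the arrow is present and N the event that there are no confounders. Let $p_0^*$ be the prior probability of $G_0^*$, and put $q=\{P(A^c)-p_0^*\}/P(A)$.

Integrating the likelihood gives $\lambda c_n\le m_G\le\Lambda c_n$ for $G\ne G_0^*$. Inserting this in

$$B_n=\sum_{\text{no arrow}}p_Gm_G\Big/\sum_{\text{arrow}}p_Gm_G$$

yields

$$\frac\lambda\Lambda\,q+\frac{p_0^*B^*}{\Lambda P(A)}\ \le\ B_n\ \le\ \frac\Lambda\lambda\,q+\frac{p_0^*B^*}{\lambda P(A)} .\tag{7}$$

Since $p_0^*\le P(N)$, we obtain the next statement.

**THEOREM 2.** *Under the assumption, (7) holds. If also P(A) is bounded away from 0, $B^*=O_p(n^r)$, and $P(N)=o(n^{-r})$, then*

$$(\lambda/\Lambda)\,q\le B_n\le(\Lambda/\lambda)\,q+o_p(1).$$

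*In the normal model, if $G_0$ and $G_0^*$ have fixed priors satisfying condition P, then by (6) the hypothesis on $B^*$ holds with $r=1/2$.*

When P(A) is fixed in (0, 1) and $P(N)\to0$, the number q tends to the prior odds. Under the hypotheses of the theorem, the posterior odds then stay bounded away from zero and, in probability, from infinity.

*Remark:* Inequality (7) is theorem 2 of Robins and Wasserman, where the two coefficients of $B^*$ appear interchanged. Our theorem also gives the boundedness asserted in their theorem 3. As printed, that theorem says further that $B_n$ converges to a constant. This does not follow from its hypotheses. The next section gives a counterexample and a condition that restores the limit.

## 6. Further Behavior of the Bayes Factors

Nothing here is needed for theorems 1 and 2. Return to the normal model. The argument around (4) applies to any closed ball $V\subset\Omega$ about $\nu_0$. Since the inequalities in (4) are strict, there is a $\Delta>0$ such that eventually $\ell_n>h+\Delta$ on W. So, for any probability measures $Q$ and $Q'$ on $\Omega$, eventually

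$$Q'(W)\int_{V^c}L\,dQ\ \le\ e^{-n\Delta}\int L\,dQ' .\tag{8}$$

We apply this three times, regarding $\pi^*$ as a measure on the hyperplane $t=0$.

First, suppose that X and Y are dependent and condition P holds. Choose V to miss the hyperplane, and take $Q=\pi^*$, $Q'=\pi$. Then $B^*\to0$ exponentially fast. For fixed k this gives $B_n\to1-2^{-k}$ in (2), as Robins and Wasserman found.

Second, suppose that X and Y are independent, that $\pi$ vanishes on V, and that $\pi^*$ is positive near the truth. Taking $Q=\pi$, $Q'=\pi^*$ shows that $B^*$ grows exponentially. With $k_n=\lceil\log_2n\rceil$, (2) gives $B_n\to\infty$. Theorem 1 therefore needs some positivity assumption on $\pi$.

Third, under condition P, the choice $Q=Q'=\pi$ shows that the posterior based on $\pi$ concentrates at $\nu_0$. Write $E_n$ for expectation under this posterior. Choose a smooth function g, bounded away from zero and infinity, with $\int g\pi=1$ and $g(\nu_0)\ne1$. Take $k_n=n$ and use the prior of section 2 with one change: for odd k, multiply by $g(\nu)$ the prior density of each graph that has a confounder but no arrow. The assumption of section 5 holds, $B^*=O_p(\sqrt n)$, and $P(N)=2^{-n}$. Along even n we have $B_n\to1$, whereas along odd n

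$$B_n=(1-2^{-n})E_n(g)+2^{-n}B^*\to g(\nu_0).$$

Hence $B_n$ has no limit in probability.

A limit does exist when the priors settle down near the truth. Assume all the hypotheses of theorem 2 in the general model, and suppose $q\to\omega\in(0,\infty)$. Let $w_n$ and $w_n^*$ be the densities, with respect to $\gamma$, of the prior on f given A and given $A^c\cap N^c$. Both take values in $[\lambda,\Lambda]$. With $E_n$ now the posterior expectation based on $\gamma$,

$$B_n=q\,E_n(w_n^*)/E_n(w_n)+o_p(1).$$

Suppose that this posterior concentrates at the true density $f_0$, and that $w_n^*(f)/w_n(f)\to\rho$ as $n\to\infty$ and $f\to f_0$ jointly. The functions $w_n^*-\rho w_n$ are uniformly bounded, and for large n they are uniformly small near $f_0$. Thus $E_n(w_n^*-\rho w_n)\to0$ in probability. Since $E_n(w_n)\ge\lambda$, it follows that $B_n\to\rho\,\omega$ in probability.
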